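# A sharp transition from Porter-Thomas to Gaussian statistics in noisy all-to-all random circuits of sublinear depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random circuit sampling experiments are usually analyzed with the white-noise model, in which the output probabilities of a noisy device follow a shifted and rescaled Porter-Thomas distribution. We determine the limiting distribution of these probabilities for $n$-qubit circuits of Haar random two-qubit gates on random perfect matchings, at any depth $(1+\delta)\log_{5/2}n\le \ell=o(n)$ and any depolarizing rate $\varepsilon\le 1/2$. The limit is a sum of independent Porter-Thomas and Gaussian variables with explicit scales, and it also describes the histogram of a typical fixed circuit. For $\log n\ll\ell\ll n$, the statistics change sharply from Porter-Thomas to Gaussian at $\varepsilon n=\frac12\ln\frac52$. This is half the critical noise rate of the mean linear cross-entropy score. Between the two thresholds, the score agrees with the white-noise model, although the model misses the leading deviation of the output from uniform. For one-dimensional brickwork circuits, we prove the rescaled Porter-Thomas limit in total variation when $\varepsilon\le 1/(50n)$ and $20\ln n\le\ell\le n^{1/8}$. The proofs use second moment estimates, a martingale for low-weight Pauli paths, and Stein's method.

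## 1 Introduction

In random circuit sampling, a device runs a random $n$-qubit circuit and measures the output. Write $d=2^n$, and let $p_\varepsilon(b)$ be the probability of the string $b$ when each qubit suffers an error with probability $\varepsilon$ in each of the $\ell$ layers. Without noise, $dp_0(b)$ is expected to follow the Porter-Thomas distribution, the exponential law of mean one. Experiments, however, operate at low fidelity [1, 2, 3]. Their analysis relies on the *white-noise model*
$$p_{\rm wn}=Fp_0+(1-F)p_{\rm unif},$$
where $F$ is roughly the probability of an error-free run. In this model the deviation from uniform,
$$W(b)=W_\varepsilon(b):=d\,p_\varepsilon(b)-1,$$
shrinks by the factor $F$ but keeps its Porter-Thomas shape.

The linear cross-entropy score (XEB) is known to agree with this model up to a phase transition at a constant value of $\varepsilon n$ [2, 4]. That is a statement about one mixed moment. Sen and Hunter-Jones [5], who proved Porter-Thomas convergence for noiseless brickwork circuits of polynomial depth, asked what happens to the distribution itself.

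> *How much noise can Porter-Thomas statistics withstand, and what replaces them?*

We answer this question at sublinear depth for the all-to-all architecture of Ware et al. [4], in which each layer applies Haar random gates along a uniformly random perfect matching. The answer involves two scales. With $\lambda=1-4\varepsilon/3$, put
$$F=(1-\varepsilon)^{n(\ell-\beta)},\qquad \sigma^2=\kappa(\lambda^2)\,n\left(\tfrac25\lambda^2\right)^{\ell}.$$
The constant $\beta\approx1.107$ and the function $\kappa$, which satisfies $\frac13\le\kappa\le\kappa(1)\approx2.16$, are defined in Eq. (3). We write $d_{\rm K}$ for Kolmogorov distance and $d_{\rm TV}$ for total variation (TV) distance.

**Theorem 1.1.** *Fix $\delta>0$. Consider all-to-all circuits with $n\to\infty$, arbitrary depolarizing rates $\varepsilon=\varepsilon_n\in[0,\frac12]$, and depths*
$$(1+\delta)\log_{5/2}n\le \ell=o(n).\tag{1}$$
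*Let $\xi$ be exponential of mean one, let $G$ be an independent standard Gaussian, and set*
$$V=F(\xi-1)+\sigma G .$$

*(a) For a fixed string $b$, $d_{\rm K}(W(b),V)\to0$. If $\sigma=O(F)$, then also $d_{\rm TV}(W(b),V)\to0$.*

*(b) In probability over the circuit,*
$$\sup_x\left|\tfrac1d\,\#\{b:W(b)\le x\}-\Pr[V\le x]\right|\to0 .$$

*(c) Up to errors whose mean absolute value is $o(F+\sigma)$,*
$$d_{\rm TV}(p_\varepsilon,p_{\rm unif})=\tfrac12\mathbb E|V|,\qquad d_{\rm TV}(p_\varepsilon,p_{\rm wn})=\frac{\sigma}{\sqrt{2\pi}} .$$

The ratio of the two scales decides which statistics are seen. For $\varepsilon=\gamma/n$ with $\gamma$ fixed,
$$\frac{\sigma}{F}=(1+o(1))\sqrt{\kappa(1)\,n}\;e^{-\beta\gamma}\,e^{(\gamma-\gamma_c)\ell},\qquad \gamma_c:=\tfrac12\ln\tfrac52\approx0.458.\tag{2}$$

**Corollary 1.2.** *In the setting of Theorem 1.1, let $\varepsilon=\gamma/n$ with $\gamma\ge0$ fixed, and let $\ell/\log n\to\infty$.*

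1. *If $\gamma<\gamma_c$, then $1+W(b)/F\to\xi$ in TV distance, and $\mathbb E\,d_{\rm TV}(p_\varepsilon,p_{\rm wn})=o(F)$.*
2. *If $\gamma\ge\gamma_c$, then $\sigma/F\to\infty$ and $W(b)/\sigma\to G$ in distribution. The ratio $d_{\rm TV}(p_\varepsilon,p_{\rm wn})/d_{\rm TV}(p_\varepsilon,p_{\rm unif})$ tends to $1$ in probability.*
3. *The mean XEB score $\mathbb E[d\sum_bp_\varepsilon(b)p_0(b)]-1$ equals $(1+o(1))F$ if and only if $\gamma<2\gamma_c$.*

The weak-noise phase of XEB therefore splits in two. For $\gamma_c\le\gamma<2\gamma_c$, the mean score is the one predicted by the white-noise model, yet that model is asymptotically no closer to the true output than the uniform distribution is.

Theorem 1.1 also locates the transition at logarithmic depth. For $0<\gamma<\gamma_c$, Eq. (2) shows that the statistics pass from Gaussian to Porter-Thomas in a window of $O(1)$ layers around $\ell=\ln n/(2\gamma_c-2\gamma)$. Without rescaling, and under (1), $dp_\varepsilon(b)$ converges to $\xi$ in TV distance if and only if $\varepsilon n\ell\to0$.

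For the architecture of [5], we obtain the Porter-Thomas side with constants that we have not optimized.

**Theorem 1.3.** *Consider brickwork circuits on a ring, with depolarizing rate $\varepsilon\le1/(50n)$ and depth $20\ln n\le\ell\le n^{1/8}$. Let $\bar F$ be the mean XEB score. Then $1+W(b)/\bar F\to\xi$ in TV distance as $n\to\infty$.*

We now compare with earlier work. Sen and Hunter-Jones [5] and Hung [6] prove TV convergence for noiseless circuits of at least linear depth. Recent results on fast design formation [7, 8] also concern noiseless circuits. For us the noiseless limit is only an ingredient.

The closest rigorous result with noise is due to Dalzell, Hunter-Jones and Brandão [9]. They prove the white-noise approximation for one-dimensional and sequential complete-graph circuits when $\varepsilon\ll1/(n\log n)$ and $\varepsilon^2n\ell\ll1$. They conjecture that $\varepsilon<c/n$ suffices in place of the first condition, and they see a threshold numerically in their second moment bound. Ware et al. [4] locate the XEB transition of our model at $\ln\frac52$ by numerics and a transfer matrix analysis; see also [2, 10]. Single-qubit marginals were used in [11] to bound the distance from uniform from below.

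At the level of second moments, the factor of two in Corollary 1.2 is natural, since $\mathbb EW^2$ has noise in both copies and XEB in only one. But second moments do not identify a distribution, and they can be dominated by rare circuits. Theorem 1.1 identifies the distribution and shows that the transition occurs for typical circuits. Other studies of the shape of the noisy histogram use effective models, replica calculations and numerics [12, 13].

### 1.1 Technical Overview

We expand $W$ in Pauli paths and find that two families matter. Paths of extensive weight are all damped by nearly the same factor $F$, so they reproduce the ideal output. Paths of weight one are hardly damped when $\varepsilon=O(1/n)$, but only a fraction $2/5$ of their mean square stays at weight one in each layer. Let $L$ be the sum over paths that have weight one except near the two ends of the circuit.

**Theorem 1.4** (Informal version of Theorem 5.3). *For all-to-all circuits satisfying (1), $W=FW_0+L$ up to an error that is small compared with $F+\sigma$.*

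This requires second moment estimates with exact leading constants, which we obtain by comparison with a branching process. The function $L$ can be evaluated in $O(n\ell)$ arithmetic operations. In the Gaussian phase, $W$ can therefore be computed classically to any fixed relative mean square accuracy.

The sum $L$ is a directed polymer with random signs, so its typical size could be far below its root mean square. We exclude this with the second moment martingale method for polymers [14]. It applies because a certain fourth moment ratio of one Haar gate equals $25/28$, which is less than one.

**Theorem 1.5** (Informal version of Theorems 5.2 and 6.1). *For all-to-all circuits satisfying (1), $L/\sigma$ and $1+W_0$ are approximately independent, Gaussian and exponential respectively.*

The exponential limit and the independence come from one integration by parts in the last layer of gates. This is an instance of Stein's method, in the spirit of [15, 16]. To pass from weak convergence to TV convergence, we use the randomness of a single final gate, as in [5, 6].

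Several questions remain open. We do not treat $\ell=\Omega(n)$, where the fluctuations that we neglect can accumulate, or noise other than depolarizing. The inequality $25/28<1$ is specific to Haar gates. In one and two dimensions we do not expect the polymer to self-average, so the sharp threshold there may differ from its second moment prediction.

## 2 Preliminaries

**Definition 2.1** (Noisy random circuits). Let $n$ be even, and start from $|0^n\rangle$. Layer $t$ applies a unitary $U_t$, made of independent Haar random $\mathrm{SU}(4)$ gates on the pairs of a perfect matching. It then applies
$$\varrho\mapsto(1-\varepsilon)\varrho+\tfrac\varepsilon3(X\varrho X+Y\varrho Y+Z\varrho Z)$$
to every qubit. In an *all-to-all* circuit the matchings are independent and uniform. In a *brickwork* circuit they alternate between the two nearest-neighbor matchings of a ring.

The noise multiplies $X,Y,Z$ by $\lambda\in[\frac13,1]$ and commutes with single-qubit unitaries. Such unitaries can be absorbed into the gates. In particular, the law of $W(b)$ does not depend on $b$.

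For $\mu\in[\frac19,1]$, let $u_t$ and $w_t$ be the orbits of $x\mapsto\mu(\frac25x+\frac35x^2)$ with $u_0=\frac13$ and $w_0=\frac\mu3$. When $\mu=1$ we call the common orbit $a_t$. Define
$$\beta=\tfrac13+2\sum_{t\ge1}a_t,\qquad \kappa_K(\mu)=\tfrac13\prod_{0\le t<K}\left(1+\tfrac32u_t\right)\left(1+\tfrac32w_t\right),\qquad\kappa=\lim_{K\to\infty}\kappa_K.\tag{3}$$
Since $u_t,w_t\le a_t\le\frac13(\frac35)^t$, the limit is uniform in $\mu$, and $\kappa$ is continuous.

The norm $\|\cdot\|_2$ is taken over the random circuit. Asymptotic notation refers to $n\to\infty$ with the auxiliary parameters $K,T,\alpha$ fixed. We pass freely to subsequences on which bounded parameters converge. We write $b\oplus j$ for $b$ with bit $j$ flipped.

For $A\in\{X,Y,Z\}$, let $\partial_{j,A}$ be the derivative at $\theta=0$ under $U_\ell\mapsto e^{i\theta A_j}U_\ell$. By Haar invariance, $\mathbb E[\partial_{j,A}f]=0$ for every smooth function $f$ of the gates.

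### 2.1 Pauli paths

For a sequence $P=(P_0,\dots,P_\ell)$ of Pauli strings, let $|P|=\sum_{t=1}^\ell|P_t|$, where $|P_t|$ counts non-identity letters. Put
$$f_P(b)=\langle0^n|P_0|0^n\rangle\,\langle b|P_\ell|b\rangle\prod_{t=1}^\ell\tfrac1d\operatorname{tr}\left(P_tU_tP_{t-1}U_t^\dagger\right).$$
Sums over $P$ always omit the all-identity path. Then $W=\sum_P\lambda^{|P|}f_P$, and every contributing path has $|P|\ge\ell$.

Distinct paths are orthogonal [17]. Indeed, inserting a random Pauli string at time $t$ preserves the ensemble and multiplies $f_P$ by its commutation sign with $P_t$. Hence, with $q(P)=\mathbb Ef_P^2$,
$$\mathbb E[W_\varepsilon W_{\varepsilon'}]=\chi(\lambda\lambda'),\qquad\chi(\mu):=\sum_Pq(P)\mu^{|P|}.$$
The mean XEB score is $\chi(\lambda)$. A Haar gate maps a non-identity two-qubit Pauli to each of the 15 non-identity Paulis with mean square coefficient $1/15$.

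### 2.2 Second moments in terms of a Markov chain

We use the representation of [9, 18]. On two copies of a qubit, let $\mathsf I=I/4$ and $\mathsf S=\mathrm{SWAP}/2$. The averaged two-copy state is the mean of a random tensor product of these operators, which evolves as follows.

- Initially the sites are independent, and each is $\mathsf S$ with probability $1/3$.
- A gate fixes $\mathsf{II}$ and $\mathsf{SS}$. It sends a mixed pair to $\mathsf{SS}$ with probability $1/5$, and to $\mathsf{II}$ otherwise.
- Under noise, each $\mathsf S$ independently decays to $\mathsf I$ with probability $1-\mu$, where $\mu=\lambda\lambda'$.

Let $k_t$ and $j_t=n-k_t$ count the $\mathsf S$ and $\mathsf I$ sites after layer $t$. Then $1+\chi(\mu)=\mathbb E\,2^{k_\ell}$. The *weight* of a trajectory is its probability times $2^{k_\ell}$. We need two other expressions for it.

*Symmetric form.* Distribute $2^{k_\ell}$ over the changes of $k$. Given the matchings, the weight is $(2/3)^n$ times a factor $2/5$ for each mixed pair, $\mu$ for each $\mathsf S$ that survives noise, and $(1-\mu)/2$ for each decay.

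*Tilted form.* Write $2^{k_\ell}=4^{k_\ell}2^{-n}2^{j_\ell}$ and distribute $4^{k_\ell}$ instead. The weight becomes
$$\widetilde\Pr[\text{trajectory}]\;\phi^{n\ell}\;2^{j_\ell}\prod_{t=1}^\ell\phi^{-j_t^-},\qquad\phi=\frac{1+3\mu}4,\tag{4}$$
where $j_t^-$ counts the $\mathsf I$ sites just before the noise of layer $t$. Under $\widetilde\Pr$, the first two rules hold with $\mathsf I$ and $\mathsf S$ exchanged, and each $\mathsf S$ decays with probability $\nu=(1-\mu)/(1+3\mu)$. Note that $1/\phi=1+3\nu$.

The next lemma is the argument of Heinrich et al. [19], and it holds for both architectures. Let $\psi_c=\sqrt d\,\langle c|U_\ell\cdots U_1|0^n\rangle$ be the rescaled noiseless amplitudes.

**Lemma 2.2.** *Let $\mu=1$ and $\Delta=1+\chi(1)-\frac{2d}{d+1}$. Then $\Delta\ge0$, $d\Pr[k_\ell=n]=1+O(\Delta+1/d)$, and uniformly over strings,*
$$\mathbb E\left[\psi_{c_1}\psi_{c_2}\bar\psi_{c_3}\bar\psi_{c_4}\right]=\delta_{c_1c_3}\delta_{c_2c_4}+\delta_{c_1c_4}\delta_{c_2c_3}+O(\Delta+1/d).\tag{5}$$

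*Proof.* The process $4^{k_t}$ is a martingale with mean $d$. The function $(d+4^k)/(d+1)$ equals $2^k$ at $k=0$ and $k=n$, and is at most $\frac45 2^k$ otherwise. Hence $\mathbb E[2^{k_\ell};\,0<k_\ell<n]\le5\Delta$. By the symmetric form, $\Pr[k_\ell=0]=d\Pr[k_\ell=n]$, so both are $1+O(\Delta+1/d)$.

In Eq. (5), the all-$\mathsf I$ configuration contributes $\delta_{c_1c_3}\delta_{c_2c_4}$, and the all-$\mathsf S$ configuration contributes $d\,\delta_{c_1c_4}\delta_{c_2c_3}$. Any other configuration contributes a number in $[0,2^{k_\ell}]$. ∎

## 3 Combined limit law

We first derive the all-to-all results from the statements proved in Sections 4–7.

*Proof of Theorem 1.1.* We may assume $F/(F+\sigma)\to\theta\in[0,1]$. Let $b,b'$ be independent uniform strings. Fix $K$, and let $L$ and $\sigma_K$ be as in Section 5.

Theorem 4.1 gives $\chi(1)\to1$. By Theorem 5.2(c), we may apply Theorem 6.1 with $R$ equal to any fixed linear combination of $L(b)/\sigma_K$ and $L(b')/\sigma_K$. Together with Theorem 5.2(b), this gives
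$$\left(W_0(b),\,W_0(b'),\,L(b)/\sigma_K,\,L(b')/\sigma_K\right)\to(\xi-1,\,\xi'-1,\,G,\,G')$$
in distribution, with four independent limits. As $K\to\infty$, $\sigma_K/\sigma\to1$ uniformly in $n$, and the error in Theorem 5.3 tends to zero. Therefore
$$\frac{(W(b),W(b'))}{F+\sigma}\ \to\ \text{two independent copies of }\ \theta(\xi-1)+(1-\theta)G.\tag{6}$$
In the same way, the corresponding pair for $W-FW_0$ converges to $(1-\theta)(G,G')$.

The limit in Eq. (6) has a continuous distribution function, which proves the first claim of (a).

For each $x$, Eq. (6) shows that the fraction of strings with $W(b)\le x(F+\sigma)$ has the correct limiting mean and vanishing variance. Monotonicity and a finite grid of values of $x$ give (b).

The two distances in (c) are the averages over $b$ of $\frac12|W|$ and $\frac12|W-FW_0|$. After division by $F+\sigma$, both functions have bounded second moment, by Theorems 5.2(a) and 5.3. Truncating them at height $C$ thus changes the averages by $O(1/C)$ in mean. The truncated averages converge in $L^2$ by the two-string limits. Since $\frac12\mathbb E|G|=1/\sqrt{2\pi}$, this proves (c).

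Finally, suppose $\sigma=O(F)$, so that $\theta>0$. Theorems 5.2(c) and 5.3, with $K\to\infty$, give the hypothesis (13) of Lemma 7.1. Hence $W(b)/F$ converges in TV distance to $\xi-1+(\theta^{-1}-1)G$. So does $V/F$, because $\xi$ has a density. This completes (a). ∎

*Proof of Corollary 1.2.* The first two parts follow from Theorem 1.1 and Eq. (2). For the third, Theorem 4.1 gives
$$(1-o(1))F\le\chi(\lambda)\le(1+o(1))F+O(ne^{-2\gamma_c\ell}).$$
Theorem 5.2(a) gives $\chi(\lambda)=\Omega(ne^{-2\gamma_c\ell})$. It remains to note that $F=\Theta(e^{-\gamma\ell})$. ∎

## 4 Bounds from second moments

In Sections 4 and 5 the circuit is all-to-all and (1) holds.

**Theorem 4.1.** *Suppose $0\le1-\mu=O(1/n)$. Let $\Phi(\mu)=\phi^{n(\ell-\beta)}$ and $B=\kappa(1)\,n(2/5)^\ell$. Then*
$$(1-o(1))\,\Phi(\mu)\le\chi(\mu)\le(1+o(1))\left(\Phi(\mu)+B\right).$$

Note that $B\to0$ by (1). Fix $0<\alpha\le1/100$ and an integer $T$. A trajectory is of *type $\mathsf I$* if $k_t\le\alpha n$ for all $T\le t<\ell$. It is of *type $\mathsf S$* if $j_t\le\alpha n$ for all such $t$.

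**Lemma 4.2.** *If $T$ is large enough in terms of $\alpha$, the trajectories of neither type have total weight $e^{-\Omega(n)}$.*

*Proof.* Let $\mathcal T$ be the transfer operator of one layer in the symmetric form, averaged over the matching and acting on functions of the configuration. Let $m=\min(k,n-k)$. For $z\in[\frac12,1]$, put $r=\frac25(z+1/z)\le1$ and $z'=z\sqrt{(1+r)/2}$. We claim that
$$\mathcal Tz^m\le2(z')^m.\tag{7}$$

A decay increases $z^m$ by a factor of at most $2$, and $\mu+2\cdot\frac{1-\mu}2=1$. So the noise step does not increase $z^m$. For the gates, use $z^m\le z^k+z^{n-k}$. A matching with $N$ mixed pairs maps the right side to $(z^k+z^{n-k})r^N\le2z^mr^N$.

Now reveal the partners of the minority sites one at a time. There are at least $m/2$ steps. The unmatched minority sites never outnumber the unmatched majority sites, so each step produces a mixed pair with conditional probability at least $1/2$. Thus $\mathbb Er^N\le(\frac{1+r}2)^{m/2}$, which proves Eq. (7).

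We have $z'\ge zr\ge\frac12$, and $z'<z$ when $z>\frac12$. The iterates $z_0=1$, $z_{s+1}=z_s'$ therefore decrease to $\frac12$. By Eq. (7), all histories up to a time $t\ge T$ have total weight at most $2^{t+1}(\frac23(1+z_T))^n$. If $m>\alpha n$ at time $t<\ell$, the continuations have total weight at most $2^{\ell-t}z_1^{\alpha n}$. Choose $T$ so that $\frac23(1+z_T)z_1^\alpha<1$. Summing over $t$ and using $\ell=o(n)$ gives weight $e^{-\Omega(n)}$.

Any remaining trajectory of neither type changes its majority in a single layer. Gates at most double the minority, so that layer has at least $n/2$ decays. These trajectories have weight at most $\ell\,4^n(1-\mu)^{n/2}=e^{-\omega(n)}$. ∎

By a *particle* we mean an $\mathsf S$ site in the original chain, or an $\mathsf I$ site in the tilted chain. Gates act on particles in the same way in both chains. Put
$$c_\alpha=\tfrac15+2\alpha,\qquad h_\alpha(\eta)=c_\alpha(2\eta+\eta^2).$$

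**Lemma 4.3.** *Suppose a layer of gates turns $j$ particles into $j'$ particles.*

*(a) $\mathbb Ej'=\frac25j+\frac35\frac{j(j-1)}{n-1}$.*

*(b) $\mathbb E(1+\eta)^{j'}\ge(1+h_0(\eta))^j$ for $0\le\eta\le1$.*

*(c) If $j\le\alpha n$, then $j'$ is stochastically dominated by $2\,\mathrm{Bin}(j,c_\alpha)$. In particular, $\mathbb E(1+\eta)^{j'}\le(1+h_\alpha(\eta))^j$ for $\eta\ge0$.*

*Proof.* A particle is matched to another with probability $\frac{j-1}{n-1}$, which gives (a). Given the matching, a particle in a mixed pair contributes a factor $1+h_0(\eta)$ to the expectation in (b). Any other particle contributes $1+\eta\ge1+h_0(\eta)$. For (c), reveal the partners of the particles in turn. Each is a particle with conditional probability at most $\alpha/(1-2\alpha)\le2\alpha$. So each of the at most $j$ pairs yields two particles with conditional probability at most $c_\alpha$. ∎

Given $j$, the variance of $j'$ is $O(n)$ by bounded differences. The noise changes $O(1)$ sites per layer on average. So by (a), in both chains the particle density at any fixed time $t$ converges in probability to $a_t$, both before and after the noise.

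Let $\eta_0=1$ and $\eta_{s+1}=h_\alpha(\eta_s)$. Since $c_\alpha\le0.22$, we have $\eta_s\le0.66^s$. Hence $\eta_s=(2c_\alpha)^s\prod_{i<s}(1+\eta_i/2)\le C(2c_\alpha)^s$ for an absolute constant $C$. At $\alpha=0$ the recursion gives $\eta_s=3a_s$. By (1), $n(2/5)^\ell\le(2/5)^{\ell\delta/(1+\delta)}$. We may therefore take $\alpha$ small enough in terms of $\delta$ that
$$(n\eta_{\ell-T})^2=o\left(n(2/5)^\ell\right).\tag{8}$$

*Proof of Theorem 4.1.* We bound the weight of each type from above, and then prove the lower bound.

*Type $\mathsf I$.* Use the original chain, in which noise only removes particles. Let $\mathcal E_t$ be the event that $k_s\le\alpha n$ for $T\le s<t$. The weight of type $\mathsf I$ is at most $1+\mathbb E[2^{k_\ell}-1;\mathcal E_\ell]$.

Let $\Lambda(k)=k+3k^2/n$, and let $k'$ be the count one layer after a count $k\le\alpha n$. Lemma 4.3(c) gives $\mathbb E(k')^2\le k^2/5+k$. With Lemma 4.3(a), this yields $\mathbb E\Lambda(k')\le(\frac25+\frac3n)\Lambda(k)$. Since $\ell=o(n)$, uniformly for $T\le t\le\ell$,
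$$e_t:=\mathbb E[k_t;\mathcal E_t]\le(1+o(1))\,A_T\,n(2/5)^t,\qquad A_T=(5/2)^T(a_T+3a_T^2).$$

The function $g_\eta(k)=(1+\eta)^k-1-\eta k$ is nonnegative and nondecreasing on the nonnegative integers. By Lemma 4.3(c), for $k\le\alpha n$,
$$\mathbb Eg_\eta(k')\le g_{h_\alpha(\eta)}(k)+c_\alpha\eta^2k .$$
Write $2^k-1=k+g_1(k)$ and iterate backwards to time $T$. This gives
$$\mathbb E[2^{k_\ell}-1;\mathcal E_\ell]\le e_\ell+c_\alpha\sum_{s=0}^{\ell-T-1}\eta_s^2\,e_{\ell-s-1}+g_{\eta_{\ell-T}}(n).$$
Since $g_\eta(n)\le(n\eta)^2e^{n\eta}$, the last term is $o(B)$ by Eq. (8). The right side is thus at most
$$(1+o(1))\,n(2/5)^\ell\,A_T\Big[1+c_\alpha\sum_{s\ge0}\eta_s^2(5/2)^{s+1}\Big].$$

As $T\to\infty$, $A_T$ tends to $A_\infty=\lim_t(5/2)^ta_t=\frac13\prod_t(1+\frac32a_t)$. At $\alpha=0$ the bracket telescopes to $\lim_s(5/2)^s\eta_s=3A_\infty$. It is continuous at $\alpha=0$ by dominated convergence. Finally, $3A_\infty^2=\kappa(1)$.

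*Type $\mathsf S$.* Use Eq. (4), and assume $3n\nu\to\tau$, so that $\phi^{-n}\to e^\tau$. For $\zeta\ge0$, one noise step satisfies
$$\phi^{-j^-}\,\widetilde{\mathbb E}\left[(1+\zeta)^{j}\,\middle|\,j^-\right]=\Big(\frac{1+\zeta}\phi\Big)^{j^-}(1+\nu\zeta)^{n-j^-}.\tag{9}$$
Define $\zeta_0=1$ and $\zeta_{s+1}=h_\alpha((1+\zeta_s)/\phi-1)$. On $[0,1.1]$ we have $h_\alpha'\le0.93$. Hence $\zeta_s\le\eta_s+C'/n$, with $C'$ independent of $s,\alpha,T$.

Apply Eq. (9) and Lemma 4.3(c) backwards to time $T$. The weight of type $\mathsf S$, divided by $\phi^{n\ell}$, is at most
$$\exp\Big(n\nu\sum_{s<\ell}\zeta_s\Big)\;\widetilde{\mathbb E}\Big[(1+\zeta_{\ell-T})^{j_T}\prod_{t\le T}\phi^{-j_t^-}\Big].$$
By Eq. (8), $n\zeta_{\ell-T}\le C'+o(1)$, so the integrand is bounded. Using $\ell=o(n)$ and the convergence of the densities, the limit superior is at most
$$\exp\Big(\frac\tau3\sum_{s\ge0}\eta_s+C'a_T+\tau\sum_{t=1}^Ta_t\Big).$$
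As $T\to\infty$ and then $\alpha\to0$, this tends to $e^{\tau\beta}$. Also $\phi^{n\ell}e^{\tau\beta}=(1+o(1))\Phi(\mu)$. The weight in Lemma 4.2 is $o(B)$ because $\ell=o(n)$. Adding the three contributions proves the upper bound.

*Lower bound.* Since $\chi(\mu)=\mathbb E[2^{k_\ell}-1]$, it is at least $1-2^{-n/2}$ times the weight of $\{j_\ell\le n/2\}$. Fix $K\ge1$, take $\alpha\le2^{-K}/100$, and take $T$ as in Lemma 4.2.

By Eq. (4), the tilted probability of a trajectory is at most $e^{O(\ell)}$ times its weight. Also $j_T/n\to a_T<\frac12$ under $\widetilde\Pr$. Hence type $\mathsf S$ has tilted probability $1-o(1)$. With tilted probability $1-o(1)$ we therefore have
$$j_{\ell-K}\le\alpha n\qquad\text{and}\qquad\prod_{t\le\ell-K}\phi^{-j_t^-}\ge\exp\Big(\tau\sum_{t=1}^Ka_t\Big)-o(1).$$

Condition on such a history. For $\zeta\le1$, the right side of Eq. (9) is at least $(1+\zeta)^{j^-}(1+\nu\zeta)^n$. With Lemma 4.3(b), the conditional mean of $2^{j_\ell}\prod_{t>\ell-K}\phi^{-j_t^-}$ is at least
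$$\prod_{0\le s<K}(1+3\nu a_s)^n\to\exp\Big(\tau\sum_{0\le s<K}a_s\Big).$$
The event $j_\ell>n/2$ requires at least $\alpha n$ decays in the last $K$ layers. Its probability is at most $2^{Kn}\nu^{\alpha n}=e^{-\omega(n)}$, while the integrand is $O(2^n)$. We may therefore remove it. Letting $K\to\infty$ gives $\chi(\mu)\ge(1-o(1))\phi^{n\ell}e^{\tau\beta}$. ∎

## 5 Low-weight paths

Fix $K\ge1$, and let $\mathcal P_K$ be the set of paths with $|P_t|=1$ for $K\le t\le\ell-K$. For any $\varepsilon\in[0,\frac12]$, put $\mu=\lambda^2$ and $\rho=2\mu/5$. Define
$$L=\sum_{P\in\mathcal P_K}\lambda^{|P|}f_P,\qquad\chi_K(\mu)=\sum_{P\in\mathcal P_K}q(P)\mu^{|P|},\qquad\sigma_K^2=\kappa_K(\mu)\,n\rho^\ell .$$

Let $v_i(K)\in\mathbb R^3$ be the Bloch vector of qubit $i$ after $K$ noisy layers. To obtain $v(t+1)$ from $v(t)$, apply noisy layer $t+1$ to the operator $\sum_{i,A}v_{i,A}(t)A_i$ and keep the terms of weight one. Let $\mathcal C$ be the channel of the last $K$ layers, and let $y_{i,A}(b)=\langle b|\mathcal C(A_i)|b\rangle\in[-1,1]$. Then
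$$L(b)=\sum_{i=1}^n\langle v_i(\ell-K),\,y_i(b)\rangle.\tag{10}$$
Each $v_i(K)$ and $y_i(b)$ depends on a light cone of bounded size, so Eq. (10) takes $O(n\ell)$ operations to evaluate.

Call a $K$-layer light cone a *tree* if its number of qubits doubles in every layer. A given cone is a tree with probability $1-O(1/n)$. It meets at most $4^K$ of the $n$ cones that start at the same time and run in the same direction.

**Lemma 5.1** (Self-averaging). *Let $x_i(t)=|v_i(t)|^2/\rho^{t-K}$, and put $M_t=\frac1n\sum_ix_i(t)$ and $Q_t=\frac1n\sum_ix_i(t)^2$. Then $\|M_{\ell-K}-3u_K\|_2\to0$, and $\mathbb EQ_{\ell-K}\le112$ for large $n$.*

*Proof.* Given the matchings, $\mathbb E|v_i(K)|^2$ is three times the probability that site $i$ is $\mathsf S$ at time $K$. This probability is $u_K$ when the backward cone is a tree. The variables $x_i(K)$ lie in $[0,1]$, and those with disjoint cones are conditionally independent. Thus $\|M_K-3u_K\|_2\to0$.

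Consider a later gate with input vectors $v_1,v_2$. Before the noise, the vector on either output qubit is $z_1+z_2$, where $z_i$ is linear in $v_i$. By Lemma A.1, $\mathbb E|z_i|^2=|v_i|^2/5$ and $\mathbb E|z_i|^4=|v_i|^4/14$. A rotation of the second input sends $v_2$ to $-v_2$, so $(z_1,z_2)$ and $(z_1,-z_2)$ have the same law. Odd terms therefore vanish, and by Cauchy–Schwarz,
$$\mathbb E|z_1+z_2|^4\le\mathbb E\left[|z_1|^4+|z_2|^4+6|z_1|^2|z_2|^2\right]\le\tfrac1{14}\left(|v_1|^4+|v_2|^4+6|v_1|^2|v_2|^2\right).$$
In terms of the normalized inputs $x_1,x_2$ and outputs $x_1',x_2'$, we get
$$\mathbb E[x_1'+x_2']=x_1+x_2,\qquad\mathbb E\left[(x_1')^2+(x_2')^2\right]\le\tfrac{25}{28}\left(x_1^2+x_2^2+6x_1x_2\right).$$

So $M_t$ is a martingale, also when the matchings are given. The mean of $\sum x_ix_j$ over the pairs of a random matching is at most $nM_t^2$. The gates in a layer are independent. It follows that
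$$\mathbb EQ_{t+1}\le\tfrac{25}{28}\mathbb EQ_t+6\,\mathbb EM_t^2,\qquad\mathbb EM_{t+1}^2\le\mathbb EM_t^2+\tfrac2n\mathbb EQ_{t+1}.$$
We start from $M_K,Q_K\le1$. Once $224\ell\le n$, induction gives $\mathbb EQ_t\le112$ and $\mathbb EM_t^2\le1+224(t-K)/n\le2$. Finally, $\mathbb E(M_{\ell-K}-M_K)^2\le224\ell/n\to0$. ∎

**Theorem 5.2** (Gaussian limit). *For fixed $K$ and any sequence $\mu\in[\frac19,1]$, the following hold.*

*(a) $\|L\|_2^2=\chi_K(\mu)=(1+o(1))\sigma_K^2$.*

*(b) If $b,b'$ are independent uniform strings, then $L(b)/\sigma_K$ and $L(b')/\sigma_K$ converge jointly to independent standard Gaussians.*

*(c) $\sum_{j,A}\|\partial_{j,A}L\|_2^2=O(\sigma_K^2)$ and $\|L(b)-L(b\oplus1)\|_2^2=O(\sigma_K^2/n)$.*

*Proof.* Condition on $v=v(\ell-K)$ and on the last $K$ matchings, which are independent of $v$. By Haar invariance, the $y_{i,A}$ are centered and orthogonal, with a variance $D_i\le1$ that does not depend on $A$.

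A gate keeps a weight-one Pauli at weight one with probability $2/5$ in mean square, and otherwise gives it weight two. A uniformly random final letter is $Z$ with probability $1/3$. So on a tree, the variance is obtained by applying $D\mapsto\frac25\mu D+\frac35\mu^2D^2$ to $\frac13$ a total of $K$ times. This gives $D_i=w_K/\mu$.

The conditional variance of $L$ is $\sum_i|v_i|^2D_i$, and Eq. (3) gives $\sigma_K^2=3u_K(w_K/\mu)\,n\rho^{\ell-2K}$. By Lemma 5.1, the ratio of these two quantities tends to $1$ in $L^1$. This proves (a).

For (b), fix $(s,s')\ne0$ and write $sL(b)+s'L(b')=\sigma_K\sum_i\zeta_i$ according to Eq. (10). For every circuit, $y_i(b)$ averages to zero over $b$. So $L(b)$ and $L(b')$ are conditionally uncorrelated, and the conditional variance of $\sum_i\zeta_i$ tends to $s^2+s'^2$ in probability.

Each $\zeta_i$ depends only on the gates and output bits in one cone. These variables thus have a dependency graph of degree at most $4^K$. Also $|\zeta_i|=O(\sqrt{x_i/n})$, where $x_i=x_i(\ell-K)$.

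We apply the central limit theorem for local dependence [20, Section 3]. It states that for centered variables with a dependency graph of bounded degree and a sum of variance one, the Wasserstein distance from the sum to $G$ is
$$O\Big(\sum_i\mathbb E|\zeta_i|^3+\Big(\sum_i\mathbb E\zeta_i^4\Big)^{1/2}\Big).$$
Here this is $O(n^{-1/2}(Q_{\ell-K}^{3/4}+Q_{\ell-K}^{1/2}))$, which tends to zero in probability by Lemma 5.1. This proves (b).

For (c), note that $\sum_A\partial_{j,A}^2f_P$ equals $-8f_P$ if $P_\ell$ acts on qubit $j$, and vanishes otherwise. Contributing paths in $\mathcal P_K$ have $|P_\ell|\le2^K$. Integration by parts and orthogonality bound the first expression by $8\cdot2^K\chi_K(\mu)$. Flipping bit $1$ negates exactly the terms in which $P_\ell$ acts on qubit $1$. By permutation symmetry, the second expression is at most $4\cdot2^K\chi_K(\mu)/n$. ∎

**Theorem 5.3** (Decomposition). *For fixed $K$ and any sequence $\varepsilon\in[0,\frac12]$,*
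$$\limsup_{n\to\infty}\frac{\|W-FW_0-L\|_2^2}{(F+\sigma)^2}\le3\left(\kappa(1)-\kappa_K(1)\right).$$

*Proof.* We may assume that $\varepsilon n$ is bounded or tends to infinity.

Suppose first that it is bounded. By orthogonality,
$$\|W-FW_0-L\|_2^2=\left[\chi(\lambda^2)-\chi_K(\lambda^2)\right]-2F\left[\chi(\lambda)-\chi_K(\lambda)\right]+F^2\chi(1).$$
We have $\Phi(\lambda)=F$. Since $(1+3\lambda^2)/4=(1-\varepsilon)^2+\varepsilon^2/3$ and $\varepsilon^2n\ell\to0$, we also have $\Phi(\lambda^2)=(1+o(1))F^2$. Moreover $\sigma^2=(1+o(1))B\to0$, so $F\chi_K(\lambda)=O(F\sigma^2)=o((F+\sigma)^2)$.

Use the upper bound of Theorem 4.1 for $\chi(\lambda^2)$ and $\chi(1)$, and the lower bound for $\chi(\lambda)$. The terms of order $F^2$ cancel. By Theorem 5.2(a), what remains is at most
$$\left(1-\kappa_K(1)/\kappa(1)\right)\sigma^2+o\left((F+\sigma)^2\right).$$

Now suppose $\varepsilon n\to\infty$. Then $F\le e^{-\varepsilon n\ell/2}=o(\sigma)$, so $FW_0$ is negligible. Let $\mu_1=1-4/n$, which exceeds $\lambda^2$ for large $n$. Every contributing path has $|P|\ge\ell$, so
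$$\|W-L\|_2^2=\sum_{P\notin\mathcal P_K}q(P)\lambda^{2|P|}\le(\lambda^2/\mu_1)^\ell\left[\chi(\mu_1)-\chi_K(\mu_1)\right].$$
Here $\Phi(\mu_1)=O(e^{-3\ell})=o(B)$ and $\mu_1^\ell\to1$. By Theorems 4.1 and 5.2(a), the right side is at most $(\kappa(1)-\kappa_K(1)+o(1))\,n\rho^\ell$.

In both cases the claim follows from $\kappa\ge\frac13$. ∎

## 6 Porter-Thomas limit

The results of this section and the next hold for both architectures.

**Theorem 6.1.** *Suppose $\chi(1)\to1$. Let $b,b'$ be independent uniform strings, and let $\omega=dp_0(b)$ and $\omega'=dp_0(b')$. Let $R$ be a real function of the circuit and of $b,b'$, smooth in the gates, with $\sum_{j,A}\mathbb E|\partial_{j,A}R|^2=o(n)$. Then for fixed real $t,t'$,*
$$\mathbb E\,e^{i(t\omega+t'\omega'+R)}=\frac{\mathbb E\,e^{iR}}{(1-it)(1-it')}+o(1).$$

*Proof.* We have $\partial_{j,X}\psi_c=i\psi_{c\oplus j}$ and $\partial_{j,Y}\psi_c=(-1)^{c_j}\psi_{c\oplus j}$. The derivation $\mathcal D_j=\frac12((-1)^{b_j}\partial_{j,Y}-i\partial_{j,X})$ therefore acts by
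$$(\mathcal D_j\psi_c,\ \mathcal D_j\bar\psi_c)=\begin{cases}(\psi_{c\oplus j},\ 0)&\text{if }c_j=b_j,\\(0,\ -\bar\psi_{c\oplus j})&\text{if }c_j\ne b_j.\end{cases}$$

Let $H=(e^{it\omega}-1)/\bar\psi_b$, extended smoothly to $\psi_b=0$. Then $|H|\le\sqrt{2|t|}$ and $\mathcal D_jH=it\,e^{it\omega}\psi_{b\oplus j}$. Put $\Theta=e^{i(t'\omega'+R)}$. Expand the identity $\mathbb E\,\mathcal D_j(\bar\psi_{b\oplus j}H\Theta)=0$ and average over $j$. With $\Omega=\frac1n\sum_j|\psi_{b\oplus j}|^2$, this gives
$$\mathbb E\left[(e^{it\omega}-1)\Theta\right]=it\,\mathbb E\left[\Omega\,e^{it\omega}\Theta\right]+i\,\mathbb E\Big[H\Theta\cdot\frac1n\sum_j\bar\psi_{b\oplus j}\left(t'\mathcal D_j\omega'+\mathcal D_jR\right)\Big].\tag{11}$$

By Eq. (5) and $\mathbb E|\psi_c|^2=1$, we have $\Omega\to1$ in $L^2$. The term containing $\mathcal D_jR$ is $o(1)$ by Cauchy–Schwarz. For the remaining term,
$$\frac1n\sum_j\bar\psi_{b\oplus j}\mathcal D_j\omega'=\bar\psi_{b'}\cdot\frac1n\sum_{j:\,b_j=b_j'}\bar\psi_{b\oplus j}\psi_{b'\oplus j}\;-\;\psi_{b'}\cdot\frac1n\sum_{j:\,b_j\ne b_j'}\bar\psi_{b\oplus j}\bar\psi_{b'\oplus j}.\tag{12}$$
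With probability $1-o(1)$, the strings $b,b'$ differ in at least three places, and their $2n$ neighbors are then distinct. In that case Eq. (5) shows that both normalized sums have mean square at most $1/n+o(1)$. In all other cases their mean squares are bounded. So Eq. (12) tends to zero in $L^1$.

Eq. (11) now reads $(1-it)\,\mathbb E[e^{it\omega}\Theta]=\mathbb E\Theta+o(1)$. The same argument with $b'$ in place of $b$, and $e^{iR}$ in place of $\Theta$, gives $(1-it')\,\mathbb E\Theta=\mathbb Ee^{iR}+o(1)$. ∎

## 7 Smoothing with one qubit

**Lemma 7.1.** *Suppose $\chi(1)\to1$. Let $F>0$ be any sequence such that $W(b)/F$ converges in distribution to a variable $V_\infty$ with a density. Assume that*
$$\Big\|\frac{W(b)-W(b\oplus1)}F-\big(W_0(b)-W_0(b\oplus1)\big)\Big\|_2\to0.\tag{13}$$
*Then $W(b)/F\to V_\infty$ in TV distance.*

*Proof.* Append an independent Haar random unitary on qubit $1$, which does not change the ensemble. Condition on everything else. Then $W(b)/F$ and $W(b\oplus1)/F$ are the diagonal entries of a fixed $2\times2$ Hermitian matrix in a Haar random basis. Hence $W(b)/F$ is uniform on the interval between the two eigenvalues. The length $J$ of this interval is at least $|W(b)-W(b\oplus1)|/F$.

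Let $\omega=dp_0(b)$ and $\omega_1=dp_0(b\oplus1)$. These are the diagonal entries of a rank-one matrix in a Haar random basis. So $\omega-\omega_1$ equals $\omega+\omega_1$ times a uniform variable on $[-1,1]$. By Theorem 6.1, $\omega\to\xi$ in distribution. For every $\eta>0$, therefore,
$$\Pr\left[|\omega-\omega_1|\le\eta^2\right]\le\Pr[\omega\le\eta]+\eta\le2\eta+o(1).$$
With Eq. (13), this shows that $1/J$ is bounded in probability.

Let $G'$ be an independent standard Gaussian, and let $h>0$. Shifting a uniform variable gives
$$d_{\rm TV}\big(W(b)/F,\ W(b)/F+hG'\big)\le\mathbb E\min(1,\,h|G'|/J).$$
The right side vanishes as $n\to\infty$ and then $h\to0$. For fixed $h$, the density of $W(b)/F+hG'$ converges pointwise to that of $V_\infty+hG'$, and hence in $L^1$ by Scheffé's lemma. Finally, $V_\infty+hG'\to V_\infty$ in TV distance as $h\to0$. ∎

## 8 Brickwork circuits

We use the following anticoncentration bound.

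**Theorem 8.1** ([18, Theorem 1]). *For noiseless brickwork circuits of depth $t$ on a ring, if $(e-1)n(4/5)^{t-1}\le1$, then*
$$1+\chi(1)\le\frac{2d}{d+1}\left(1+(e-1)n(4/5)^{t-1}\right).$$

*Proof of Theorem 1.3.* Let $\vartheta=n(4/5)^{\ell/2}$ and $m=\lfloor\ell/2\rfloor$. Then $\vartheta\to0$ and $1/d\le\vartheta$. By Theorem 8.1 and Lemma 2.2, the measure $q$ on non-identity paths has total mass $\chi(1)=1+O(\vartheta)$. We show that $|P|$ concentrates under $q$.

Define a Markov chain on Pauli strings, with law $\Pr_{\rm f}$. The string $P_0$ is uniform in $\{I,Z\}^n$, and each gate replaces a non-identity input by a uniform non-identity output. The $q$-marginal of $(P_0,\dots,P_m)$ is
$$d\cdot{\Pr}_{\rm f}[P_0,\dots,P_m]\cdot\mathbb E\langle\varphi|P_m|\varphi\rangle^2,\qquad|\varphi\rangle=U_{m+1}^\dagger\cdots U_\ell^\dagger|b\rangle .$$

The state $\varphi$ is the output of a brickwork circuit of depth $\ell-m$. In its two-copy chain, $\mathbb E\langle\varphi|P_m|\varphi\rangle^2$ is the probability that every site in the support of $P_m$ ends as $\mathsf S$. By Lemma 2.2 and Theorem 8.1, this is at least $(1-O(\vartheta))/d$. So on non-identity paths, the marginal dominates $(1-O(\vartheta))\Pr_{\rm f}$. Comparing total masses, every event $\mathcal B$ that depends on $(P_0,\dots,P_m)$ satisfies
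$$q(\mathcal B)\le{\Pr}_{\rm f}[\mathcal B]+O(\vartheta).$$

The Pauli chain is a function of $O(n\ell)$ independent variables, one for each initial letter and each gate. By light cones, changing one of them changes $\sum_{t=1}^m|P_t|$ by $O(\ell^2)$. By McDiarmid's inequality, this sum deviates from its mean by more than $n^{15/16}$ with probability at most
$$2\exp\left(-\Omega(n^{7/8}/\ell^5)\right)\le2\exp\left(-\Omega(n^{1/4})\right)=O(\vartheta).$$
Reversing time gives the same bound for $\sum_{t>m}|P_t|$. Hence there is a number $w\in[0,n\ell]$ such that $\big||P|-w\big|\le2n^{15/16}$ outside a set of $q$-mass $O(\vartheta)$.

Outside that set, $\lambda^{|P|-w}=1+o(1)$ uniformly. On that set, $(\lambda^{|P|-w}-1)^2\le\lambda^{-2n\ell}\le e^{0.06\ell}$. Therefore
$$\|\lambda^{-w}W-W_0\|_2^2=\sum_Pq(P)\left(\lambda^{|P|-w}-1\right)^2\le o(1)+O\left(ne^{-0.051\ell}\right)=o(1).$$
It follows that $\bar F=\mathbb E[WW_0]=(1+o(1))\lambda^w$, and so $\|W/\bar F-W_0\|_2\to0$. This implies Eq. (13) with $\bar F$ in place of $F$. Theorem 6.1 gives $W(b)/\bar F\to\xi-1$ in distribution, and Lemma 7.1 upgrades this to TV distance. ∎

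## Appendix A: Moments of a single gate

**Lemma A.1.** *Let $U$ be Haar random in $\mathrm{SU}(4)$. Let $O=v_XX+v_YY+v_ZZ$ act on either input qubit. Fix an output qubit $i$, and define $z\in\mathbb R^3$ by $z_A=\frac14\operatorname{tr}(A_iUOU^\dagger)$. Then $\mathbb E|z|^2=|v|^2/5$ and $\mathbb E|z|^4=|v|^4/14$.*

*Proof.* By scaling and Haar invariance, we may take $O=Z_i=2\Pi-I$, where $\Pi$ is a projector of rank two. Then $z_Z=t_1+t_2-1$, where $t_1,t_2$ are the squared singular values of a $2\times2$ corner of $U$. They follow the Jacobi density $6(t_1-t_2)^2$ on $[0,1]^2$ [21].

Let $s_1,s_2$ be independent and uniform on $[-\frac12,\frac12]$. Their second, fourth and sixth moments are $\frac1{12}$, $\frac1{80}$ and $\frac1{448}$. Thus
$$\mathbb Ez_Z^2=6\,\mathbb E(s_1^2-s_2^2)^2=12\left(\tfrac1{80}-\tfrac1{144}\right)=\tfrac1{15},$$
$$\mathbb Ez_Z^4=6\,\mathbb E\left[(s_1^2-s_2^2)^2(s_1^2+s_2^2)\right]=12\left(\tfrac1{448}-\tfrac1{960}\right)=\tfrac1{70}.$$
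The law of $z$ is rotation invariant, so $\mathbb E|z|^2=3\,\mathbb Ez_Z^2$ and $\mathbb E|z|^4=5\,\mathbb Ez_Z^4$. ∎
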